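# A greedy proof of the spanning tree dominance relation for the Undirected Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Undirected Rural Postman Problem with nonnegative costs, on a connected graph in which every vertex meets a required edge. Ghiani and Laporte showed that some optimal solution deadheads the edges of a prescribed minimum spanning tree on the required components at most twice, and all other edges at most once. This leads to an exact binary formulation. A simpler proof is given, in which one formula replaces their repeated edge exchanges: reduce a solution modulo 2, then reconnect it by doubling the edges selected by Kruskal's algorithm. The proof is self-contained and allows ties and zero costs.

**Key words.** Arc Routing Problems – Undirected Rural Postman Problem – dominance relations – minimum spanning tree – binary formulation

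## 1. Introduction

This note gives a simple proof of the main theorem of Ghiani and Laporte (2000) on the *Undirected Rural Postman Problem* (RPP). An instance consists of a connected loopless graph $G(V,E)$, possibly with parallel edges, costs $c_e\ge 0$, and a nonempty set $R\subseteq E$ of *required* edges. A cheapest closed walk containing all of $R$ is sought. Traversals other than the one compulsory traversal of each required edge are called *deadheadings*.

The problem goes back to Orloff (1974) and arises in street sweeping, snow plowing and plotter control. The formulations of Christofides, Campos, Corberán and Mota (1981) and of Corberán and Sanchis (1994) count deadheadings with general integer variables. Ghiani and Laporte proved that, after a standard reduction of the graph, the value 2 can be confined to a minimum spanning tree on the components of $R$, and that no larger value is needed. Duplicating the edges of this tree gave them a linear formulation in binary edge variables only. This is the theorem proved here. Their article also states facet conditions, some of which Reinelt and Theis (2006) showed to be insufficient. Those statements are neither used nor claimed below.

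The original proof starts from two bounds taken from the earlier articles. It observes that a doubled edge of an optimal solution is a bridge, finds a tree edge across the corresponding cut, and compares their costs by the path optimality condition. The two edges are then exchanged and the step is repeated. Two further relations are given separate proofs.

We discard the doubled edges all at once and let Kruskal's algorithm choose new ones. *The more edges this algorithm is given at the start, the fewer it selects.* Started from $R$, it selects the tree. Started from $R$ and the edges deadheaded an odd number of times, it therefore selects part of the tree. No bridge, tree path or exchange appears, and the other four relations become consequences. The original proof is not long, so the gain lies mainly in its structure: a sequence of modifications is replaced by one formula and one set inclusion.

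The ingredients are classical. Proposition 1 below is the theorem of Kruskal (1956), proved through the term-by-term comparison associated with Gale (1968). Repairing degrees first and then doubling a spanning tree on the resulting components is a device from the heuristics of Frederickson, Hecht and Kim (1978). A related upper bound for the RPP appears in van Bevern, Fluschnik and Tsidulko (2020, Lemma 3.12). The behaviour of minimum spanning trees under contraction is also well known; see, for example, Eppstein (1994). Our contribution is to apply these ideas to the odd edges of an arbitrary solution, which yields the exact dominance relation.

Section 2 proves the dominance relations, Sect. 3 derives the binary formulation, and Sect. 4 concludes.

## 2. Dominance relations

Like Ghiani and Laporte, we assume that every vertex meets a required edge. The reduction of Christofides *et al.* (1981) achieves this: keep only $R$ and its end vertices, and join each pair of these vertices by a new edge whose cost is their distance in $G$. The optimal value is unchanged, because a tour consists of required edges linked by walks between such vertices, and these walks may be taken to be shortest paths. Nothing else about the reduced graph will be used, apart from its being connected.

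An edge set $A$ is identified with the spanning subgraph $(V,A)$. Its incidence vector is $\chi^A$ and its cost is $c(A)$. A *solution* is a vector $x$ of nonnegative integers, indexed by $E$, such that $R$ together with $x_e$ additional copies of each edge $e$ is connected and has even degrees. By Euler's theorem, the RPP amounts to minimizing $cx=\sum_e c_ex_e$ over all solutions.

**Definition.** A *completion* of $A\subseteq E$ is a set $B\subseteq E$ such that $A\cup B$ is connected.

Let $V_1,\dots,V_p$ be the vertex sets of the components of $R$, and let $G_C$ be obtained from $G$ by shrinking each of them to a vertex. Since costs are nonnegative, the minimum spanning trees of $G_C$ are exactly the cheapest completions of $R$ having $p-1$ edges. Ghiani and Laporte retain only a cheapest edge between each pair of components. This gives the same trees, up to the choice among parallel edges of equal cost.

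List the edges of $E$ by nondecreasing cost, with ties in any order. For $A\subseteq E$, the edges selected by Kruskal's algorithm when it starts from $A$ form the set

$$K(A)=\{e\in E:\ \text{no path made of edges of } A \text{ and edges listed before } e \text{ joins the ends of } e\}.$$

An edge of $K(A)$ is not in $A$, and enlarging $A$ can only create paths. Hence, for every $J\subseteq E$,

$$K(R\cup J)\subseteq K(R)\setminus J. \tag{1}$$

The only other fact needed is that Kruskal's algorithm is correct. We include a proof.

**Proposition 1.** *(i) $K(A)$ is a cheapest completion of $A$. (ii) If $B$ is a cheapest completion of $A$, and ties in the list are broken by putting the edges of $B$ first, then $K(A)\subseteq B$.*

*Proof.* Start from $A$ and insert the edges of $E$ in list order. Each edge of $K(A)$ merges two components, and the other edges change no component. The process ends with the connected graph $G$, so $K(A)$ is a completion.

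Let $B$ be any completion. Number the edges $f_1,f_2,\dots$ of $K(A)$ and the edges $b_1,b_2,\dots$ of $B$ from the end of the list backwards. Just before $f_j$ is inserted there are $j+1$ components. To connect them, $B$ must contain at least $j$ edges not yet inserted. Thus $b_j$ exists and does not precede $f_j$, so $c_{f_j}\le c_{b_j}$. Summing over $j$ proves (i). In case (ii), all these inequalities must be equalities, and the tie-breaking rule then gives $f_j\in B$. □

We can now prove the main result, which is Dominance Relation 4 of Ghiani and Laporte.

**Dominance Relation A.** *Let $T$ be any minimum spanning tree of $G_C$. For every solution $x$ there is a solution $\hat x\equiv x \pmod 2$ such that $c\hat x\le cx$ and*

$$\hat x_e\le 2\quad(e\in T),\qquad \hat x_e\le 1\quad(e\in E\setminus T). \tag{2}$$

*In particular, some optimal solution satisfies (2).*

*Proof.* Break ties by putting $T$ first, so that $K(R)\subseteq T$ by Proposition 1(ii). Let $J=\{e: x_e \text{ is odd}\}$ and $D=\{e: x_e\ge2\}$, and set

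$$\hat x=\chi^J+2\chi^{K(R\cup J)}. \tag{3}$$

This vector has the same parities as $x$, and $R\cup J\cup K(R\cup J)$ is connected, so $\hat x$ is a solution. It satisfies (2) by (1). Since $x$ is a solution, $D$ is a completion of $R\cup J$, and Proposition 1(i) gives

$$c\hat x\le c(J)+2c(D)\le cx. \tag{4}$$

Finally, solutions exist, for instance $\chi^R+2\chi^T$. A cheapest one among the finitely many that satisfy (2) is therefore optimal. □

The relation of Ghiani and Laporte can also be read with the solution given and the tree to be found. The same formula covers this reading. Call a solution $x$ *minimal* if no other solution $x'$ satisfies $x'\le x$. When all costs are positive, every optimal solution is minimal.

**Dominance Relation B.** *Every minimal optimal solution $x$ satisfies the bounds (2) for some minimum spanning tree $T$ of $G_C$.*

*Proof.* Define $J$ and $D$ as above, break ties by putting $D$ first, and define $\hat x$ by (3). As before, $\hat x$ is a solution and (4) holds. Since $x$ is optimal, (4) holds with equality, so $D$ is a cheapest completion of $R\cup J$. Proposition 1(ii) gives $K(R\cup J)\subseteq D$. Hence $\hat x\le x$, and minimality yields $x=\hat x$. By (1), the bounds hold with $T=K(R)$, which is a cheapest completion of $R$ with $p-1$ edges. □

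The qualifications in these statements are necessary. An edge of zero cost can be repeated freely in an optimal solution. Also, one tree need not serve for all optimal solutions: if two required triangles are joined by just two edges of equal cost, then doubling either edge is optimal.

A minimum spanning tree of $G_C$ has $p-1$ edges. None of them lies inside a component of $R$, and each is a cheapest edge between the two components it joins. Thus (2) also contains Dominance Relations 1, 2 and 3 and Proposition 1 of Ghiani and Laporte, with the same qualifications about ties and zero costs.

## 3. Binary formulation

Fix a minimum spanning tree $T$ of $G_C$. Let $\overline E$ be obtained from $E$ by replacing each edge of $T$ with two parallel copies of the same cost. For $S\subseteq V$, let $\delta(S)$ be the set of edges of $\overline E$ with exactly one end in $S$. Let $d_R(v)$ be the number of required edges at $v$. The formulation of Ghiani and Laporte is

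$$\mathrm{RPP}^{(01-2)}\qquad\text{minimize}\ \sum_{e\in\overline E}c_ey_e$$

subject to

$$\sum_{e\in\delta(v)\setminus F}y_e+\sum_{e\in F}(1-y_e)\ge1\qquad(v\in V,\ F\subseteq\delta(v),\ |F|+d_R(v)\text{ odd}) \tag{5}$$

$$\sum_{e\in\delta(S)}y_e\ge2\qquad\Big(S=\bigcup_{i\in P}V_i,\ \ \emptyset\ne P\subsetneq\{1,\dots,p\}\Big) \tag{6}$$

$$y_e\in\{0,1\}\qquad(e\in\overline E). \tag{7}$$

Constraints (5) are cocircuit inequalities (Barahona and Grötschel, 1986). The way they enforce parity is standard and goes back to Jeroslow (1975). To a binary vector $y$ we associate the vector $x$, of the same cost, obtained by adding the two variables of each edge of $T$ and keeping the other variables unchanged.

**Proposition 2.** *A binary vector $y$ satisfies (5) and (6) if and only if its associated vector $x$ is a solution. Every optimal vector of $\mathrm{RPP}^{(01-2)}$ gives an optimal solution of the RPP.*

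*Proof.* Let $Y=\{e\in\overline E:y_e=1\}$, and let $H$ be the multigraph consisting of $R$ and one additional copy of each edge of $Y$. The left-hand side of (5) counts the edges on which $Y\cap\delta(v)$ and $F$ differ, so the inequality says exactly that $Y\cap\delta(v)\ne F$. Since $F$ ranges over all subsets of the wrong parity, (5) holds if and only if all degrees of $H$ are even.

Suppose that they are. If $H$ is connected, each of its cuts is nonempty and even, and so has at least two edges. No required edge crosses a cut in (6), so (6) holds. If $H$ is disconnected, the vertex set of any of its components is a union of sets $V_i$ and violates (6). This proves the first statement.

The vectors associated with binary vectors are exactly the nonnegative integer vectors obeying the bounds (2). By Dominance Relation A, they include an optimal solution. □

## 4. Conclusions

For nonnegative costs, and on a connected graph in which every vertex meets a required edge, the spanning tree dominance relation follows from the correctness of Kruskal's algorithm and the inclusion (1). The exactness of the binary formulation is then a direct check. The proof is also constructive. For a fixed list, the vector (3) depends only on the parities of $x$, so by (4) it is a cheapest solution with those parities. One greedy pass thus takes any solution to one that obeys the bounds (2) and costs no more.
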